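\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\I}{\mathcal I}
\newcommand{\N}{\mathcal N}
\newcommand{\G}{\mathcal G}
\newcommand{\HK}{\mathcal H_K}
\newcommand{\Ren}{\mathsf R}
\newcommand{\Tr}{\operatorname{Tr}}

\title{Private Adaptive Distributed Kernel Ridge Regression:\\ Optimal Rates and the Largest Number of Data Silos}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive distributed kernel ridge regression (AdaDKRR) learns from $N$ samples in $m$ data silos at the optimal rate $N^{-2r/(2r+s)}$, where $r$ measures regularity and $s$ capacity. Its guarantee requires uniform inputs and few machines, and its messages carry no formal privacy protection. We develop a variant in which every silo is differentially private against all other parties. Each machine sends $\mathcal O(\log^2N)$ numbers to select the parameter and then one coefficient vector. For $1/2\le r\le1$, any input distribution and a R\'enyi privacy budget $\mu$, the variant attains the optimal rate without knowing $r$ or $s$ whenever $m\le\min\{\mu^2,1/\log N\}N^{(2r+s-1)/(2r+s)}$. It also handles $r>1$, for fewer machines. We further determine, up to constants, the minimax risk of all private protocols for arbitrary local sample sizes and budgets. It follows that for $\mu^2\le1/\log N$ the above range of $m$ is the largest possible, however many rounds of communication are allowed.
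\end{abstract}

\section{Introduction}

Hospitals, banks and firms often hold samples from the same regression problem and are not allowed to pool them. Distributed learning deals with such data silos by letting each holder fit a model and then combining the fits. For kernel ridge regression (KRR), the average of a moderate number of local fits converges as fast as KRR on the pooled data \citep{zhang,lincevher,lwz}. This requires a regularization parameter that depends on the unknown regularity.

\citet{wang} proposed AdaDKRR, which selects the parameter by exchanging coefficients of local estimators in a fixed basis. Their main theorem gives the optimal rate $N^{-2r/(2r+s)}$ for $1/2\le r\le1$. It assumes that the inputs are uniform, that every machine is large enough, and that
\begin{equation}\label{old}
m\le\min\left\{N^{\frac{2r+s-1}{4r+2s}}\log^{-4}N,\ N^{\frac{s}{2r+s}}\log^{-1}|\Lambda|\right\},
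\end{equation}
where $\Lambda$ is the set of candidate parameters. With a Lepskii rule, \citet{lin24} reached $m\lesssim N^{\frac{2r+s-1}{2r+s}}\log^{-3}N$.

Both papers regard the coefficients as non-sensitive. Given the inputs, however, the coefficients are deterministic linear functions of the outputs. An observer who knows a machine's data except for one output recovers that output exactly, as soon as it has any influence on the message. This leads to the following problem.

\begin{problem}\label{prob}
Can a distributed kernel method choose its own parameter, keep the optimal rate, and provably protect every sample from the global machine and the other silos? If so, for how many machines?
\end{problem}

We answer Problem \ref{prob} with a private version of AdaDKRR, called PAdaDKRR. Our contributions are the following.

$\bullet$ {\it Methodology:} The parameter is selected from short noisy projections of differences of local estimators. Only one estimator is released afterwards. The machines upload twice, as in AdaDKRR, but with $n$ basis functions each sends $n+\mathcal O(\log^2N)$ numbers instead of $n|\Lambda|$.

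$\bullet$ {\it Learning rates:} PAdaDKRR keeps the optimal rate, with no logarithmic loss, for arbitrary input distributions and arbitrary partitions. It admits more machines than either result above and is not confined to $r\le1$ (Theorem \ref{main} and Corollary \ref{cor}).

$\bullet$ {\it Optimality:} We determine the minimax risk of private protocols with unlimited interaction (Theorem \ref{minimax}). For equal sizes and a common budget $\mu$, the pooled rate is attainable if and only if $m=\mathcal O(\mu^2N^{\frac{2r+s-1}{2r+s}})$. PAdaDKRR covers this whole range when $r\le1$ and $\mu^2\le1/\log N$.

Section \ref{sec2} discusses the difficulties and earlier work, Section \ref{sec3} gives the algorithm, and Section \ref{sec4} states the results. All proofs are in the appendices.

\section{Challenges, Our Approach, and Related Work}\label{sec2}

Let $K$ be a Mercer kernel on a compact metric space $\mathcal X$, with reproducing kernel Hilbert space $(\HK,\|\cdot\|_K)$, and write $K_x=K(x,\cdot)$. We rescale so that $K(x,x)\le1$. Machine $j$ stores a data set $D_j\subset\mathcal X\times\mathbb R$. Put $N=\sum_{j=1}^m|D_j|\ge8$ and $\ell=\log N$. The sizes $|D_j|$ are public.

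A \emph{protocol} produces finitely many messages, one at a time. The sender of a message is determined by the public randomness and the earlier messages. Its content depends only on these and on the sender's own data and private randomness. The \emph{transcript} $\Pi$ consists of the public randomness and all messages, and the estimator is a function of $\Pi$. Let $\Ren_\alpha(Q\|Q')=\frac1{\alpha-1}\log E_Q(dQ/dQ')^{\alpha-1}$ be the R\'enyi divergence.

\begin{definition}\label{def}
Let $\vec\mu\in(0,1]^m$. A protocol is \emph{$\vec\mu$-private} if, for every $j$ and any two collections of data that differ in one sample of $D_j$, the laws $Q,Q'$ of the transcript satisfy
\[
\Ren_\alpha(Q\|Q')\le\alpha\mu_j^2/2\qquad\text{for all }1<\alpha\le\ell/\mu_j .
\]
\end{definition}

This is truncated concentrated differential privacy \citep{bun}, imposed for each silo. It protects inputs as well as outputs. By \citet[Proposition 3]{mironov}, a bound $\Ren_\alpha\le a$ implies $(a+\frac{\log(1/\delta)}{\alpha-1},\delta)$-differential privacy. If $\ell\ge6$, the choice $\alpha=1+2\sqrt\ell/\mu_j$ therefore shows that
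\begin{equation}\label{conv}
\mu_j=\varepsilon/(3\sqrt{\log N})\quad\text{gives machine $j$ $(\varepsilon,N^{-2})$-differential privacy.}
\end{equation}

\subsection{Challenges and road map for private parameter selection}

Adding noise to the messages of AdaDKRR meets three difficulties. First, releasing one estimator for each candidate divides the budget among about $\log N$ candidates, and this factor enters the error. Second, a private average of validation losses carries noise of order $\sqrt m/(N\mu)$, which can exceed the risks being compared. Third, the $\HK$-norm of isotropic noise grows with the number of basis functions, so it obscures the distances used by a Lepskii rule.

Our approach rests on three observations. A Lepskii rule needs only norms, and a norm can be read from $\mathcal O(\log N)$ random projections. Releasing these for all candidates adds a power of $\log N$ to the effective dimension instead of multiplying it. Next, the projections reveal $\HK$-norms rather than prediction errors, but for an extrapolated KRR estimator the former control the latter through the identity \eqref{ident} below. Finally, noise placed inside the local objective is damped by the local covariance operator, so its effect does not grow with the number of basis functions.

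\subsection{Related work}

For a single trusted curator, that is $m=1$, \citet{lee} prove upper and lower bounds for private kernel learning under source and eigenvalue conditions. They use Gaussian random projections and objective perturbation with suitably tuned parameters, and show that embedding properties of the kernel affect the private rate. We claim no priority for the exponent of Theorem \ref{minimax} when $m=1$. For $r=1/2$ and $s=1$ it is the exponent $2/3$ of \citet{arora}.

For several silos, \citet{cai24} find the private rates, up to logarithms, for one-shot regression over Besov classes with known uniform design. Our effective sample size \eqref{info} is modelled on theirs. \citet{cai25} report a logarithmic price for adaptation in private density estimation when each machine speaks once. Here the kernel is general, the design is unknown, and we pay no such price in the rate. \citet{auddy} give lower bounds for multi-round protocols that use fresh samples in each round. Our lower bound permits reuse of samples. It relies on the factorization of public protocols, used for local privacy by \citet{barnes} and \citet{liu}.

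Several tools are borrowed. The fixed basis is from \citet{wang}, and the comparison of neighbouring parameters against an empirical effective dimension is from \citet{lin24}. Objective perturbation is due to \citet{chaudhuri} and \citet{kifer}, and \citet{redberg} analyse its R\'enyi privacy. Private distances from noisy random projections appear in \citet{kenthapadi}. Extrapolation of Tikhonov regularization is classical \citep{hamarik}, and \citet{mourtada} use leave-one-out arguments for ridge regression.

\section{Private Adaptive Distributed Kernel Ridge Regression}\label{sec3}

Fix public centers $\xi_1,\dots,\xi_n\in\mathcal X$. Let $V$ be the span of the $K_{\xi_k}$ and $P$ the orthogonal projection of $\HK$ onto $V$. Thus $Pf$ is the kernel interpolant of $f$ at the centers. Let $\pi_B$ be truncation to $[-B,B]$, and let $H_B(u)=\int_0^u\pi_B$ be the Huber loss. For a sample $S$ and $g\in\HK$ define
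\begin{equation}\label{Phi}
\Phi(S,\lambda,B,g)=\arg\min_{f\in\HK}\left\{\frac1{|S|}\sum_{(x,y)\in S}H_B(y-f(x))+\frac\lambda2\|f\|_K^2-\langle g,f\rangle_K\right\}.
\end{equation}
The case $B=\infty$, $g=0$ is the KRR estimator $f_{S,\lambda}$. We also write
\[
L_Sf=\frac1{|S|}\sum_{(x,y)\in S}f(x)K_x,\qquad \N_S(\lambda)=\Tr\big(L_S(L_S+\lambda)^{-1}\big).
\]
Fix an integer order $p\ge1$ and define $c_0,\dots,c_p$ by the partial fraction expansion
\begin{equation}\label{pf}
\prod_{i=0}^p\frac{2^i}{u+2^i}=\sum_{i=0}^pc_i\frac{2^i}{u+2^i}.
\end{equation}
Then $\sum_ic_i=1$, and $(c_0,c_1)=(2,-1)$ when $p=1$. The effective sample sizes and the weights are
\begin{equation}\label{info}
\I_j(\lambda)=\min\{|D_j|,|D_j|^2\mu_j^2\lambda\},\qquad \I(\lambda)=\sum_j\I_j(\lambda),\qquad w_j(\lambda)=\frac{\I_j(\lambda)}{\I(\lambda)}.
\end{equation}
The algorithm uses two constants $A_1,A_2$ that depend only on $p$. Its candidate set is
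\begin{equation}\label{grid}
\Lambda=\{2^k\lambda_0:k\ge0\}\cap(0,1],\qquad
\lambda_0=A_2\max_j\max\left\{\frac{\ell}{|D_j|},\frac{\sqrt\ell}{|D_j|\mu_j}\right\}.
\end{equation}

\begin{algorithm}[ht]
\caption{PAdaDKRR}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} Data $D_j$, budgets $\mu_j$, centers and order $p$. If $\lambda_0>1$, output $0$. Otherwise split $D_j$ by index into disjoint parts $S_j,S_j'$ of size $t_j=\lfloor|D_j|/2\rfloor$. All random draws are independent.
\State For each $\lambda\in\Lambda$ draw a public map $G_\lambda:V\to\mathbb R^q$, $q=\lceil20\ell\rceil$, whose matrix in an orthonormal basis has i.i.d.\ $N(0,1/q)$ entries. \Comment{Public Randomness}
\State Local machines: for each $\lambda\in\Lambda$ send
\[
a_{j,\lambda}=G_\lambda P\sum_{i=0}^p2^ic_i\,\Phi(S_j,2^i\lambda,\ell,0)+\frac{A_1\ell^{3/2}}{t_j\mu_j\lambda}z_{j,\lambda},\qquad z_{j,\lambda}\sim N(0,I_q).
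\]
Machine 1 also sends $\hat\N_\lambda=\N_{S_1}(\lambda)+z_\lambda$, with $z_\lambda\sim N(0,1)$. \Comment{Communication (I)}
\State Global machine: put $\bar a_\lambda=\sum_jw_j(\lambda)a_{j,\lambda}$ and say that $\lambda$ \emph{passes} if
\[
\lambda\|\bar a_\lambda\|^2\le A_2\hat v(\lambda),\qquad \hat v(\lambda)=\big(\max\{\hat\N_\lambda,0\}+\ell^4\big)/\I(\lambda).
\]
Announce the smallest $\hat\lambda\in\Lambda$ that fails, or $\hat\lambda=\max\Lambda$ if all pass. \Comment{Communication (II)}
\State Local machines: let $W_j$ be spanned by $V$ and the $K_x$ with $(x,y)\in S_j'$. Draw $g_{j,0},\dots,g_{j,p}$ from $N(0,\sigma_j^2I_{W_j})$, where $\sigma_j=A_1/(t_j\mu_j)$, and send the coefficients of
\[
F_j=P\sum_{i=0}^pc_i\,\Phi(S_j',2^i\hat\lambda,6,g_{j,i}).
\]
\Comment{Communication (III)}
\Statex \textbf{Output:} $\overline f_D=\pi_1\big(\sum_jw_j(\hat\lambda)F_j\big)$.
\end{algorithmic}
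\end{algorithm}

The procedure is given in Algorithm \ref{alg}. Each instance of \eqref{Phi} is a finite-dimensional convex program. Since $|\Lambda|\le2\ell$, Step 2 costs $\mathcal O(\log^2N)$ numbers per machine. Step 3 costs one number and Step 4 costs $n$. The algorithm needs no information about the regularity or norm of the target, the capacity, or the input distribution.

\section{Theoretical Verifications}\label{sec4}

The samples are drawn independently from a distribution $\rho$ with marginal $\rho_X$ and regression function $f_\rho$. Let $\|\cdot\|_\rho$ be the norm of $L^2_{\rho_X}$, let $Lf=\int f(x)K_x\,d\rho_X$, and let $\N(\lambda)=\Tr(L(L+\lambda)^{-1})$. We use the three assumptions of \citet{wang}, with the known bound on the outputs rescaled to one.

\begin{assumption}\label{a1}
$|y|\le1$ almost surely.
\end{assumption}
\begin{assumption}\label{a2}
$f_\rho=L^rh_\rho$ with $\|h_\rho\|_\rho\le R$, for some $r\ge1/2$ and $R>0$.
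\end{assumption}
\begin{assumption}\label{a3}
$\N(\lambda)\le C_0\lambda^{-s}$ for all $\lambda>0$, for some $0<s\le1$ and $C_0\ge1$.
\end{assumption}

\subsection{Generalization error for private protocols}

We begin with a benchmark. Let $\lambda_*$ be the unique positive solution of
\begin{equation}\label{star}
\lambda_*^{2r+s}\,\I(\lambda_*)=1 .
\end{equation}

\begin{theorem}\label{minimax}
Suppose $\I(1)\ge1$. There are $c,C>0$, depending only on $r,s,R,C_0$, with the following properties.

(i) There is a kernel on $[0,1]$ such that every $\vec\mu$-private protocol has $E\|\hat f-f_\rho\|_\rho^2\ge c\lambda_*^{2r}$ for some $\rho$ with uniform marginal that satisfies Assumptions \ref{a1}--\ref{a3}. The same holds for protocols that are $(\mu_j,\mu_j^2/N)$-differentially private for each machine $j$.

(ii) For every kernel there is a $\vec\mu$-private protocol with $E\|\hat f-f_\rho\|_\rho^2\le C\lambda_*^{2r}$ for all $\rho$ that satisfy Assumptions \ref{a1}--\ref{a3}.
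\end{theorem}

For $|D_j|=N/m$ and $\mu_j=\mu$, the minimax risk is thus of order
\begin{equation}\label{homog}
\lambda_*^{2r}=\max\left\{N^{-\frac{2r}{2r+s}},\ \Big(\frac{m}{N^2\mu^2}\Big)^{\frac{2r}{2r+s+1}}\right\}.
\end{equation}
The first term is the optimal rate for pooled data without privacy \citep{cdv}. If $m=\omega\mu^2N^{\frac{2r+s-1}{2r+s}}$ with $\omega\ge1$, then \eqref{homog} exceeds it by the factor $\omega^{2r/(2r+s+1)}$. The protocol in (ii), given in Appendix A, knows $r,s,R$ and uses about $1/\lambda_*$ rounds.

\subsection{Learning performance of PAdaDKRR}

The centers enter our main result only through
\[
\eta=\sup_{\|f\|_K\le1}\|f-Pf\|_\rho^2\ \le\ \sup_x\min_k\|K_x-K_{\xi_k}\|_K^2 .
\]
The right side does not involve $\rho$ and tends to zero as the centers fill $\mathcal X$.

\begin{theorem}\label{main}
For each $p$, the constants $A_1,A_2$ can be chosen so that Algorithm \ref{alg} is $\vec\mu$-private and the following holds. Under Assumptions \ref{a1}--\ref{a3} with $1/2\le r\le p$, if $\I(1)\ge N^\gamma$ for some $\gamma>0$, then
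\begin{equation}\label{bound}
E\|\overline f_D-f_\rho\|_\rho^2\le C\left(\lambda_*^{2r}+\max\{\lambda_0,\eta\}^{2\min\{r,1\}}\right),
\end{equation}
where $C$ depends only on $p,r,s,R,C_0,\gamma$.
\end{theorem}

For $r\le1$, PAdaDKRR therefore matches Theorem \ref{minimax} whenever $\max\{\lambda_0,\eta\}\lesssim\lambda_*$, whether sampling noise or privacy noise dominates. The next corollary is the direct counterpart of the main theorem of \citet{wang}.

\begin{corollary}\label{cor}
Let $\mu_j=\mu$ for all $j$ and let the sizes $|D_j|$ be arbitrary. Run Algorithm \ref{alg} on the machines with $|D_j|\ge N/(2m)$, keeping $\ell=\log N$. Under Assumptions \ref{a1}--\ref{a3} with $1/2\le r\le p$, if
\begin{equation}\label{new}
m\le\min\left\{\mu^2,\frac1{\log N}\right\}N^{1-\frac{\max\{r,1\}}{2r+s}}\qquad\text{and}\qquad\eta\le N^{-\frac{\max\{r,1\}}{2r+s}},
\end{equation}
then $E\|\overline f_D-f_\rho\|_\rho^2\le CN^{-\frac{2r}{2r+s}}$, where $C$ depends only on $p,r,s,R,C_0$.
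\end{corollary}

\citet{wang} list five restrictions of their theorem, and Corollary \ref{cor} relaxes each of them.
\begin{itemize}
\item[(I)] For $r\le1$ and fixed $\mu$, the exponent of $N$ in \eqref{new} is at least twice that in \eqref{old}.
\item[(II)] No minimum local size is assumed.
\item[(III)] The candidate set is explicit and does not depend on $r$ or $s$.
\item[(IV)] The marginal $\rho_X$ is arbitrary.
\item[(V)] There is no second regularization parameter, and the condition on the centers is weaker. They assume that the centers integrate products of functions in the unit ball of $\HK$ with error at most $\frac12N^{-1/(2r+s)}$. Applied to $(f-Pf)^2$, which vanishes at the centers, this gives $\eta\le\frac12N^{-1/(2r+s)}$.
\end{itemize}
Centers with $\eta\le1/N$ serve all $r$ and $s$ at once.

By \eqref{conv}, for $r\le1$ and $\varepsilon\le1$ the optimal rate holds under $(\varepsilon,N^{-2})$-differential privacy with up to $\varepsilon^2N^{\frac{2r+s-1}{2r+s}}/(9\log N)$ machines. For fixed $\varepsilon$ this exceeds the non-private range of \citet{lin24} by a factor of order $\log^2N$. That paper also treats unbounded noise and the $\HK$-norm, which we do not.

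\section{Conclusion}

The optimal rate of AdaDKRR can be kept under a formal privacy guarantee for every silo, with weaker hypotheses and shorter messages. For $r\le1$ and $\mu^2\le1/\log N$, PAdaDKRR admits as many machines as any private protocol, up to a constant. For larger budgets its range may fall short by a factor $\log N$, and for $r>1$ by a power of $N$. We do not know whether two uploads achieve \eqref{homog} adaptively for every $m$. The lower bound is a worst case over kernels: the hard kernel depends on $\lambda_*$, and particular kernels allow better private rates. The constants $A_1,A_2$ are not optimized, and we report no experiments.

\section*{Appendix A: The Interactive Protocol of Theorem \ref{minimax}}

The protocol is noisy gradient descent \citep{bassily} with the weights \eqref{info}. Put $\lambda=\lambda_*$, $T=\lceil1/\lambda\rceil$ and $B=3R+2$. Choose centers with $\sup_x\|(I-P)K_x\|_K\le\lambda^{r+2}$. Starting from $f^0=0$, set for $0\le k<T$
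\begin{equation}\label{gd}
f^{k+1}=f^k+\sum_jw_j(\lambda)\Bigg[\frac1{|D_j|}\sum_{(x,y)\in D_j}\pi_B(y-f^k(x))PK_x+g_j^k\Bigg],\qquad g_j^k\sim N\Big(0,\frac{4B^2T}{|D_j|^2\mu_j^2}I_V\Big).
\end{equation}
Machine $j$ publishes the bracket in round $k$, and the output is $\pi_1f^T$.

\section*{Appendix B: Proofs}

We treat in turn the local estimators, privacy and the selection rule, and then prove the theorems. Put $\bar r=\min\{r,1\}$. The symbol $\lesssim$ hides constants that depend only on the parameters allowed in the theorem being proved. The constant $A_1$ is fixed in Section B.2. Afterwards $A_2\ge A_1$ is taken large enough in terms of $p$ alone.

\subsection*{B.1 Operator estimates and local estimators}

Write $\|f\|_\lambda^2=\|f\|_\rho^2+\lambda\|f\|_K^2=\|(L+\lambda)^{1/2}f\|_K^2$ and $\|f\|_S^2=\langle f,L_Sf\rangle_K$. Assumption \ref{a2} gives $f_\rho=L^{r-1/2}u_\rho$ with $\|u_\rho\|_K\le R$. As $\|L\|\le1$, also $\|f_\rho\|_K\le R$. Define
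\[
f_\lambda=(L+\lambda)^{-1}Lf_\rho,\qquad e_\lambda=f_\rho-f_\lambda,\qquad f^\diamond_{S,\lambda}=(L_S+\lambda)^{-1}L_Sf_\rho .
\]
Spectral calculus gives $Le_\lambda=\lambda f_\lambda$ and $\|e_\lambda\|_\lambda\le R\lambda^{\bar r}$. We have $\eta=\|(I-P)L^{1/2}\|^2$, and the ordered eigenvalues of $PLP$ do not exceed those of $L$. Hence
\begin{equation}\label{proj}
\|Pf\|_\rho^2+\lambda\|f\|_K^2\le2(1+\eta/\lambda)\|f\|_\lambda^2,\qquad \Tr\big(PLP(PLP+\lambda)^{-1}\big)\le\N(\lambda).
\end{equation}
When $\lambda_0\le1$ we have $t_j\ge|D_j|/3$, so \eqref{info} and \eqref{grid} give
\begin{equation}\label{weights}
t_j\lambda_0\ge\frac{A_2\ell}3,\qquad t_j\mu_j\lambda_0\ge\frac{A_2\sqrt\ell}3,\qquad\sum_jw_j(\lambda)^2\Big(\frac1{t_j}+\frac1{t_j^2\mu_j^2\lambda}\Big)\le\frac{12}{\I(\lambda)}.
\end{equation}

We use two inequalities of \citet{hsua,hsub}. The first is stated there for matrices and passes to operators by compression to finite-dimensional subspaces.

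\begin{lemma}\label{hkz}
(i) Let $X_i$ be independent centered self-adjoint Hilbert--Schmidt operators with $\|X_i\|\le U$, $\|\sum EX_i^2\|\le\sigma^2$ and $\Tr\sum EX_i^2\le k\sigma^2$. For $u\ge3$, the probability that $\|\sum X_i\|>\sqrt{2\sigma^2u}+Uu/3$ is at most $2ke^{-u/2}$.

(ii) Let $\zeta$ be a random vector with $Ee^{\langle z,\zeta\rangle}\le e^{\|z\|^2/2}$ for all $z$, and let $\Gamma$ be linear. For $u>0$, the probability that $\|\Gamma\zeta\|^2>2\Tr(\Gamma\Gamma^*)+3u\|\Gamma\Gamma^*\|$ is at most $e^{-u}$.
\end{lemma}

Let $\tilde L=\sum_ia_iK_{x_i}\otimes K_{x_i}$, where the $x_i$ are i.i.d., $0\le a_i\le a$ and $\sum_ia_i=1$. Since $\|(L+\lambda)^{-1/2}K_x\|_K^2\le1/\lambda$, part (i) applies with $U=\sigma^2=a/\lambda$ and $k=1/\lambda$. With probability at least $1-2\lambda^{-1}e^{-u/2}$, it gives
\begin{equation}\label{conc}
\|(L+\lambda)^{-1/2}(\tilde L-L)(L+\lambda)^{-1/2}\|\le\sqrt{2ua/\lambda}+ua/(3\lambda).
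\end{equation}

In the next two results, $S$ is $S_j$ or $S_j'$, $t=t_j$, and $\lambda\in[\lambda_0,2^p]$ is fixed. The vector $g$ is zero or is drawn as in Step 4. We write $J=(L_S+\lambda)^{-1}$.

\begin{lemma}\label{event}
There is an event $\mathcal E(S,\lambda)$ of probability at least $1-N^{-10}$ on which
\begin{gather}
\tfrac12(L+\lambda)\preceq L_S+\lambda\preceq\tfrac32(L+\lambda),\qquad \|f^\diamond_{S,\lambda}-f_\lambda\|_\lambda\le R\lambda^{\bar r}\sqrt{\lambda_0/\lambda},\label{E1}\\
(\N(\lambda)-1)/3\le\N_S(\lambda)\le3\N(\lambda)+1,\label{E2}\\
|f_{S,\lambda}(x)-f^\diamond_{S,\lambda}(x)|+|(Jg)(x)|\le1\qquad\text{for all }(x,y)\in S.\label{E3}
\end{gather}
\end{lemma}

\begin{proof}
Take $a=1/t$ and $u=30\ell$ in \eqref{conc}. By \eqref{weights}, its right side is at most $\frac12\sqrt{\lambda_0/\lambda}$ when $A_2$ is large. Since $f^\diamond_{S,\lambda}-f_\lambda=J(L_S-L)e_\lambda$, this gives \eqref{E1}.

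The variable $Y=\Tr(L_S(L+\lambda)^{-1})$ is an average of $t$ i.i.d.\ variables in $[0,1/\lambda]$ with mean $\N(\lambda)$. By Bernstein's inequality, $|Y-\N(\lambda)|\le(\N(\lambda)+1)/2$ except with probability $2e^{-ct\lambda}$, where $c>0$ is absolute. By \eqref{E1}, $\frac23Y\le\N_S(\lambda)\le2Y$, and \eqref{E2} follows.

Given the inputs, the errors $y-f_\rho(x)$ are independent and centered, and each lies in an interval of length two. They are therefore sub-Gaussian with variance proxy one. The two terms in \eqref{E3} then have proxies at most
\[
\frac{\langle K_x,JL_SJK_x\rangle_K}t\le\frac1{t\lambda}\le\frac3{A_2\ell}\qquad\text{and}\qquad\frac{\sigma_j^2}{\lambda^2}\le\frac{9A_1^2}{A_2^2\ell}.
\]
For large $A_2$, a union bound over the inputs completes the proof.
\end{proof}

\begin{proposition}\label{moments}
We have $Ef_{S,\lambda}=Ef^\diamond_{S,\lambda}$ and
\begin{align*}
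\|Ef_{S,\lambda}-f_\lambda\|_\lambda&\lesssim\lambda_0^{\bar r}/\ell,&
E\|f_{S,\lambda}-f_\lambda\|_\lambda^2&\lesssim(\N(\lambda)+1)/t,\\
\lambda E\|f^\diamond_{S,\lambda}-f_\lambda\|_K^2&\lesssim\lambda^{2\bar r-1}/t,&
E\|PJg\|_\rho^2&\lesssim(1+\eta/\lambda)\N(\lambda)/(t^2\mu_j^2\lambda).
\end{align*}
\end{proposition}

\begin{proof}
The identity follows by conditioning on the inputs. Put $Q=\|(L+\lambda)^{1/2}J(L+\lambda)^{1/2}\|$. Then $Q\le2$ on $\mathcal E(S,\lambda)$ and $Q\le2N$ always, so $EQ^2\le5$.

For the first bound, let $J_1=(L_S-K_{x_1}\otimes K_{x_1}/t+\lambda)^{-1}$ and $\chi=e_\lambda(x_1)K_{x_1}-Le_\lambda$. By symmetry, $Ef^\diamond_{S,\lambda}-f_\lambda=E[J\chi]$. By independence, $E[J_1\chi]=0$. The Sherman--Morrison formula gives $(J-J_1)\chi=-h(x_1)J_1K_{x_1}$, where
\[
h=\frac{ke_\lambda-J_1Le_\lambda}{t+k},\qquad k(x)=\langle K_x,J_1K_x\rangle_K\in[0,1/\lambda].
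\]
Integrating over $x_1$ yields $E[J\chi]=-E[J_1Lh]$. Since $t\lambda\ge1$, we have $J_1\preceq2J$. Also $\|(L+\lambda)^{-1/2}Lf\|_K\le\|f\|_\rho$ for $f\in L^2_{\rho_X}$, and hence $\|J_1Lf\|_\lambda\le2Q\|f\|_\rho$. Using this twice,
\[
\|J_1Lh\|_\lambda\le2Q(\lambda^{-1}+2Q)\|e_\lambda\|_\rho/t .
\]
The expectation is $\lesssim\lambda^{\bar r-1}/t\lesssim\lambda_0^{\bar r}/\ell$.

Next, $f_{S,\lambda}-f_\lambda=J\bar\chi$, where $\bar\chi$ averages the centered vectors $(y-f_\lambda(x))K_x-Le_\lambda$ over $S$. As $|y-f_\lambda(x)|\le1+R$, we get $E\|(L+\lambda)^{-1/2}\bar\chi\|_K^2\le(1+R)^2\N(\lambda)/t$. Moreover $\|J\bar\chi\|_\lambda\le Q\|(L+\lambda)^{-1/2}\bar\chi\|_K$, which is always $\lesssim N^{3/2}$. Splitting according to $\mathcal E(S,\lambda)$ gives the second bound. The third follows from $\|J\|\le1/\lambda$ and $E\|(L_S-L)e_\lambda\|_K^2\le\|e_\lambda\|_\rho^2/t$.

Finally, $E[\|PJg\|_\rho^2\mid S]\le\sigma_j^2\Tr(PLPJ^2)\le\sigma_j^2\lambda^{-1}Q\Tr(PLP(L+\lambda)^{-1})$. The first part of \eqref{proj} says that $(L+\lambda)^{-1}\preceq2(1+\eta/\lambda)(PLP+\lambda)^{-1}$. Its second part then gives the last bound.
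\end{proof}

The following lemma lets Step 4 use a fixed Huber level although $R$ is unknown.

\begin{lemma}\label{huber}
Let $F^0=f_{S,\lambda}+Jg$ and $\Delta=\Phi(S,\lambda,6,g)-F^0$. Suppose $|y-F^0(x)|\le4+|e(x)|$ on $S$, where $e\in\HK$ and $\|e\|_S^2\le C'\lambda$. Then
\[
\|\Delta\|_S^2+\lambda\|\Delta\|_K^2\le C''\|e\|_S^2,
\]
where $C''$ depends only on $C'$. If $\|e\|_K\le1$, then $\Delta=0$.
\end{lemma}

\begin{proof}
Write $u_i=y_i-F^0(x_i)$ and $\Delta_i=\Delta(x_i)$. Since $F^0=\Phi(S,\lambda,\infty,g)$, the gradient of the Huber objective at $F^0$ is $\frac1t\sum_i(u_i-\pi_6u_i)K_{x_i}$. Its norm is at most $\frac1t\sum_i(|e(x_i)|-2)_+\le\|e\|_S^2$, and it vanishes if $\|e\|_K\le1$. The gradient at $F^0+\Delta$ is zero, so
\[
\frac1t\sum_i\big[\pi_6(u_i)-\pi_6(u_i-\Delta_i)\big]\Delta_i+\lambda\|\Delta\|_K^2\le\|e\|_S^2\|\Delta\|_K .
\]
Every summand is nonnegative. Hence $|\Delta_i|\le\|\Delta\|_K\le C'$, and the right side is at most $C'\|e\|_S^2$. If $|e(x_i)|\le1$, then $|u_i|\le5$ and the $i$-th summand is at least $\min\{\Delta_i^2,|\Delta_i|\}\ge\Delta_i^2/(1+C')$. The other indices form a fraction at most $\|e\|_S^2$ of $S$, so they add at most $C'^2\|e\|_S^2$ to $\|\Delta\|_S^2$.
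\end{proof}

\subsection*{B.2 Privacy of the messages}

We use three standard facts \citep{mironov}. Bounds on R\'enyi divergences add under adaptive composition. Post-processing does not increase the divergence. Two Gaussians with covariance $\sigma^2I$ whose means differ by $\delta$ have divergence $\alpha\|\delta\|^2/(2\sigma^2)$.

\begin{proposition}\label{priv}
If $A_1$ is large enough in terms of $p$ and $A_2\ge A_1$, then Algorithm \ref{alg} is $\vec\mu$-private.
\end{proposition}

The proof needs a version of objective perturbation whose bound does not depend on the dimension.

\begin{lemma}\label{obj}
Let $|S|=t$ and $g\sim N(0,\sigma^2I_W)$, where $W$ is spanned by $V$ and the $K_x$ with $(x,y)\in S$. Suppose that $\beta=B/(t\sigma)$ satisfies $1/(t\lambda)\le\beta\le1/2$. If one sample of $S$ is replaced, the two laws of $P\Phi(S,\lambda,B,g)$ have $\Ren_\alpha\le C\alpha\beta^2$ for all $\alpha>1$, where $C$ is absolute.
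\end{lemma}

\begin{proof}
Adding a vector $g^\perp\perp W$ to $g$ adds $g^\perp/\lambda$ to the minimizer, and $Pg^\perp=0$. We may thus use one finite-dimensional space $W$ for both samples and compare the laws of the minimizers in $W$. The minimizer is $\Psi^{-1}(g)$, where
\[
\Psi(f)=\lambda f-\frac1t\sum_{(x,y)\in S}\pi_B(y-f(x))K_x
\]
is a piecewise affine bi-Lipschitz bijection of $W$. Its density is $\varphi_\sigma(\Psi(f))\det\nabla\Psi(f)$, with $\varphi_\sigma$ the density of $g$.

Let $\Psi'$ be the map obtained when $(x,y)$ is replaced by $(x',y')$. At almost every $f$, each Jacobian is a common operator $\succeq\lambda I$ plus a positive operator of rank at most one and norm at most $1/t$. The log-determinants thus differ by at most $1/(t\lambda)$. Also $\Psi'(f)-\Psi(f)=(bK_x-b'K_{x'})/t$ with $|b|,|b'|\le B$. So the log-likelihood ratio $Z$, evaluated at $f=\Psi^{-1}(g)$, satisfies
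\[
|Z|\le\beta\frac{|g(x)|+|g(x')|}\sigma+2\beta^2+\frac1{t\lambda}\le\beta Y,\qquad Y=\frac{|g(x)|+|g(x')|}\sigma+2 .
\]
The variables $g(x)/\sigma$ and $g(x')/\sigma$ are centered Gaussian with variance at most one. Gaussian concentration and the Cauchy--Schwarz inequality give $Ee^{uY}\le e^{4u+2u^2}$ for $u\ge0$.

Put $u=\alpha-1$. If $\alpha\beta\ge1$, then $\Ren_\alpha=u^{-1}\log Ee^{uZ}\le4\beta+2u\beta^2\le6\alpha\beta^2$. If $\alpha\beta<1$, we use Taylor's formula in the form
\[
e^{uZ}+ue^{-Z}-1-u\le\tfrac12u\alpha Z^2e^{\alpha|Z|}.
\]
Since $Ee^{-Z}=1$, it gives $\Ren_\alpha\le\frac12\alpha\beta^2E[Y^2e^Y]$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{priv}]
Suppose the changed sample lies in $S_j'$. Given the transcript of Steps 1--3, only the law of $F_j$ changes. Lemma \ref{obj} applies with $\beta=6\mu_j/A_1$, by \eqref{weights}, once $A_1\ge12$. The $p+1$ draws cost at most $36C(p+1)\alpha\mu_j^2/A_1^2$, which is at most $\alpha\mu_j^2/2$ for large $A_1$.

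Suppose it lies in $S_j$. It suffices to consider the maps $G_\lambda$ together with the messages of machine $j$ in Step 2, since the rest is post-processing. By strong convexity, $\Phi(S_j,2^i\lambda,\ell,0)$ moves by at most $2\ell/(t_j2^i\lambda)$ in $\HK$. Let $\delta$ be the change in the vector to which $G_\lambda$ is applied, and let $\sigma$ be the noise level of $a_{j,\lambda}$. If $A_1\ge6\sum_i|c_i|$, then $\|\delta\|_K^2/\sigma^2\le\mu_j^2/(9\ell)$. For the pair $(G_\lambda,a_{j,\lambda})$ and $\alpha\le\ell/\mu_j$,
\[
e^{(\alpha-1)\Ren_\alpha}=E\exp\frac{\alpha(\alpha-1)\|G_\lambda\delta\|^2}{2\sigma^2}=(1-u)^{-q/2},\qquad u=\frac{\alpha(\alpha-1)\|\delta\|_K^2}{q\sigma^2}\le\frac{\ell}{9q}\le\frac12 .
\]
Hence $\Ren_\alpha\le qu/(\alpha-1)\le\alpha\mu_j^2/(9\ell)$.

By the Sherman--Morrison formula, adding $K_x\otimes K_x/t_1$ to a positive operator increases its effective dimension by an amount in $[0,1/(t_1\lambda)]$. So $\N_{S_1}(\lambda)$ moves by at most $1/(t_1\lambda)\le3\mu_1/(A_2\sqrt\ell)$. Summing over at most $2\ell$ candidates gives a total of $(2/9+9/A_2^2)\alpha\mu_j^2\le\alpha\mu_j^2/2$.
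\end{proof}

\subsection*{B.3 The selected parameter}

Assume the hypotheses of Theorem \ref{main} and put
\[
\lambda^\sharp=\max\{\lambda_*,\lambda_0,\eta\},\qquad \epsilon^2=\lambda_*^{2r}+\max\{\lambda_0,\eta\}^{2\bar r},\qquad v(\lambda)=\frac{\N(\lambda)+\ell^4}{\I(\lambda)} .
\]
The risk of $\overline f_D$ is at most $4$, so we may assume that $\lambda^\sharp$ is smaller than any given constant. As $\lambda_0\ge1/N$, we may then also assume $\ell\ge R+2$. For a large constant $\Theta$, let $\lambda_1$ be the smallest element of $\Lambda$ with $\lambda_1\ge\Theta\lambda^\sharp$. Then $\lambda_1\le2\Theta\lambda^\sharp$, so $\lambda_1^{2r}\lesssim\epsilon^2$.

The function $\I$ is nondecreasing, and $\I(\lambda)\ge\lambda\I(1)$ for $\lambda\le1$. Thus $\lambda_*\le N^{-\gamma/(2r+s+1)}$ and $\ell^6\lambda_*^s\lesssim1$. For $\lambda\ge\lambda_*$ we have $v(\lambda)\le(C_0\lambda^{-s}+\ell^4)\lambda_*^{2r+s}$. Therefore
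\begin{equation}\label{sumv}
\sum_{\lambda\in\Lambda,\ \lambda\ge\lambda_*}\sqrt{v(\lambda)}\lesssim\lambda_*^r .
\end{equation}

The population bias of Step 4 and the population version of the statistic in Step 2 are
\[
b_\lambda=f_\rho-\sum_ic_if_{2^i\lambda}=\prod_{i=0}^p2^i\lambda(L+2^i\lambda)^{-1}f_\rho,\qquad d_\lambda=\sum_i2^ic_if_{2^i\lambda},
\]
where we used \eqref{pf}. From $b_\lambda=\sum_ic_ie_{2^i\lambda}$ and from the product formula, respectively,
\begin{equation}\label{ident}
Lb_\lambda=\lambda d_\lambda,\qquad b_{2\lambda}-b_\lambda=(2^{p+1}-1)\lambda(L+2^{p+1}\lambda)^{-1}d_\lambda .
\end{equation}
Since $r\le p$, spectral calculus gives
\begin{equation}\label{pop}
\|b_\lambda\|_\rho+\sqrt\lambda\|d_\lambda\|_K\lesssim\lambda^r,\qquad \|b_{2\lambda}-b_\lambda\|_\rho\lesssim\sqrt\lambda\|d_\lambda\|_K .
\end{equation}

\begin{proposition}\label{select}
Let $\Theta$ be a sufficiently large constant. There is an event $\G$, determined by the $S_j$ and Steps 1--3, such that $\Pr(\G^c)\lesssim N^{-2}$ and

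(a) $E[1_\G\|b_{\hat\lambda}\|_\rho^2]\lesssim\epsilon^2$;

(b) $E[1_\G(1+\eta/\hat\lambda)v(\hat\lambda)]\lesssim\epsilon^2$;

(c) on $\G\cap\{\hat\lambda>\lambda_1\}$, $\|f_{2^i\hat\lambda}-f_{\lambda_1}\|_K\le1/2$ for $0\le i\le p$.
\end{proposition}

\begin{proof}
For $\lambda\in\Lambda$ write $w_j=w_j(\lambda)$ and define
\[
d^\diamond_\lambda=\sum_jw_j\sum_i2^ic_if^\diamond_{S_j,2^i\lambda},\qquad U_\lambda=\sqrt\lambda\|d^\diamond_\lambda-d_\lambda\|_K .
\]
The machines are independent, so Proposition \ref{moments} and \eqref{weights} give
\begin{equation}\label{U}
EU_\lambda^2\lesssim\lambda_0^{2\bar r}/\ell^2+\lambda^{2\bar r-1}/\I(\lambda).
\end{equation}

We first construct $\G$. Require $\mathcal E(S_j,2^i\lambda)$, with $g=0$, for all $j$, $i$ and $\lambda\in\Lambda$. By \eqref{E1}, this gives $U_\lambda\lesssim\lambda^{\bar r}\sqrt{\lambda_0/\lambda}$. By \eqref{E3} and $\|f^\diamond_{S_j,2^i\lambda}\|_K\le R$, all KRR residuals are at most $R+2\le\ell$. Hence $\Phi(S_j,2^i\lambda,\ell,0)=f_{S_j,2^i\lambda}$.

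For each $\lambda\in\Lambda$ we add the following requirements, whose failure probabilities are $\lesssim N^{-6}$. Recall that $\chi_q^2/q\in[1/4,4]$ except with probability $2e^{-0.3q}$.
\begin{itemize}
\item The map $G_\lambda$ preserves, within a factor two, the norm of the weighted average of the vectors to which it is applied. This average is independent of $G_\lambda$.
\item The averaged Gaussian noise in $\bar a_\lambda$ has squared norm at most $48qA_1^2\ell^3/(\lambda\I(\lambda))$, as \eqref{weights} permits, and $|z_\lambda|\le4\sqrt\ell$.
\item For each $i$, the vector $\sum_jw_j(f_{S_j,2^i\lambda}-f^\diamond_{S_j,2^i\lambda})$ obeys the bound of Lemma \ref{hkz}(ii) with $u=6\ell$, applied given the inputs. Here $\Gamma\Gamma^*=\sum_jw_j^2t_j^{-1}L_{S_j}(L_{S_j}+2^i\lambda)^{-2}$. Its norm is at most $12/(\lambda\I(\lambda))$, and by \eqref{E2} its trace is at most $12(3\N(\lambda)+1)/(\lambda\I(\lambda))$.
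\end{itemize}
A union bound gives $\Pr(\G^c)\lesssim N^{-2}$. On $\G$ we have $v/C_1\le\hat v\le C_1v$ and
\[
\tfrac12\sqrt\lambda\|Pd^\diamond_\lambda\|_K-C_1\sqrt{v(\lambda)}\le\sqrt\lambda\|\bar a_\lambda\|\le2\sqrt\lambda\|Pd^\diamond_\lambda\|_K+C_1\sqrt{v(\lambda)},
\]
where $C_1$ depends only on $p$ and $A_1$. Take $A_2\ge4C_1^3$. By \eqref{ident}, $\|(I-P)d_\lambda\|_K\le\sqrt\eta\|b_\lambda\|_\rho/\lambda$. Together with \eqref{pop}, this shows that on $\G$
\begin{align}
\lambda\text{ passes}&\ \Longrightarrow\ \sqrt\lambda\|d_\lambda\|_K\lesssim\sqrt{v(\lambda)}+U_\lambda+\sqrt{\eta/\lambda}\,\|b_\lambda\|_\rho,\label{pass}\\
\lambda\text{ fails}&\ \Longrightarrow\ v(\lambda)\lesssim\lambda^{2r}+U_\lambda^2.\label{fail}
\end{align}

(a) If $\hat\lambda\le\lambda_1$, use \eqref{pop}. Otherwise every candidate $\lambda\in[\lambda_1,\hat\lambda)$ passes, and \eqref{pop} and \eqref{pass} give
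\[
\|b_{2\lambda}\|_\rho\le\big(1+C\sqrt{\eta/\lambda}\big)\|b_\lambda\|_\rho+C\big(\sqrt{v(\lambda)}+U_\lambda\big).
\]
As $\eta\le\lambda_1$ and the candidates are dyadic, the product of the factors $1+C\sqrt{\eta/\lambda}$ is bounded. Thus
\[
\|b_{\hat\lambda}\|_\rho\lesssim\lambda_1^r+\sum_{\lambda\in\Lambda,\ \lambda\ge\lambda_1}\big(\sqrt{v(\lambda)}+U_\lambda\big).
\]
By \eqref{U}, $(EU_\lambda^2)^{1/2}\lesssim\lambda_0^{\bar r}/\ell+\sqrt{v(\lambda)}$. Minkowski's inequality, \eqref{sumv} and $|\Lambda|\le2\ell$ prove (a).

(b) If $\hat\lambda\ge\lambda_1$, use \eqref{sumv} and $\eta\le\hat\lambda$. If $\hat\lambda<\lambda_1$, then $\hat\lambda$ fails and \eqref{fail} applies. Its first term contributes $(1+\eta/\hat\lambda)\hat\lambda^{2r}\le2\lambda_1^{2r}$. For $r\le1$ this suffices, because $U_\lambda\lesssim\lambda^r$ on $\G$. For $r>1$, note that $\lambda/\I(\lambda)\le1/\I(1)\le\lambda_*^{2r+s}$, and that $1/\I(\lambda)\le\lambda_0/\ell$ by \eqref{grid}. Hence \eqref{U} gives
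\[
\sum_{\lambda\in\Lambda}(1+\eta/\lambda)EU_\lambda^2\lesssim\lambda_0^2+\eta\lambda_0+\ell\lambda_*^{2r+s}\lesssim\epsilon^2 .
\]

(c) Let $\lambda\in[\lambda_1,\hat\lambda)$ be a candidate. We have $v(\lambda)\lesssim\lambda_*$, $U_\lambda\lesssim\sqrt{\lambda_0}$ and $\|b_\lambda\|_\rho\lesssim\sqrt\lambda$. So \eqref{pass} gives $\|d_\lambda\|_K\lesssim\sqrt{\lambda^\sharp/\lambda}$, with a constant independent of $\Theta$. At an eigenvalue $u\lambda$ of $L$, the multipliers that take $f_\rho$ to $f_\lambda-f_{2\lambda}$ and to $d_\lambda$ are
\[
M(u)=\frac u{(u+1)(u+2)}\qquad\text{and}\qquad u\prod_{i=0}^p\frac{2^i}{u+2^i}\ge\frac u{(u+1)^{p+1}}\ge M(u)^p .
\]
H\"older's inequality yields $\|f_\lambda-f_{2\lambda}\|_K\le R^{1-1/p}\|d_\lambda\|_K^{1/p}\lesssim(\lambda^\sharp/\lambda)^{1/(2p)}$. Since $M(u/2)\le2M(u)$, each of the $p$ further differences between $\hat\lambda$ and $2^p\hat\lambda$ has at most twice the norm of the preceding one. Summing gives $\|f_{2^i\hat\lambda}-f_{\lambda_1}\|_K\lesssim\Theta^{-1/(2p)}$, which is at most $1/2$ for large $\Theta$.
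\end{proof}

\subsection*{B.4 Proof of Theorem \ref{minimax}}

In this section $\lambda=\lambda_*\in[1/N,1]$ and $\I=\I(\lambda)=\lambda^{-2r-s}$.

\begin{proof}[Proof of (i)]
Let $\nu=\lfloor\lambda^{-s}\rfloor$. For $1\le k\le\nu$ let $\phi_k$ be the tent function of height one on $[(k-1)\lambda,k\lambda]\subset[0,1]$. Take $K(x,x')=\sum_k\phi_k(x)\phi_k(x')$ and $\rho_X$ uniform. Then $L\phi_k=(\lambda/3)\phi_k$, so $\N(\lambda')\le\nu(\lambda/\lambda')^s\le\lambda'^{-s}$ for all $\lambda'>0$. Put
\[
a^2=\min\{1/4,3^{1-2r}R^2\}\lambda^{2r+s-1}.
\]
For $\theta\in[-a,a]^\nu$ let $y\in\{-1,1\}$ have conditional mean $f_\theta=\sum_k\theta_k\phi_k$. Since $\|L^{-r}f_\theta\|_\rho^2\le(\lambda/3)^{1-2r}\nu a^2\le R^2$, all assumptions hold.

Fix $\theta$ and $k$. The score of one sample for $\theta_k$ is $\psi(x,y)=y\phi_k(x)/(1+yf_\theta(x))$. It satisfies $|\psi|\le2\phi_k$, so $E|\psi|\le\lambda$ and $E\psi^2\le2\lambda$. Let $Y_j=\sum_{z\in D_j}\psi(z)$ and $h_j=E[Y_j\mid\Pi]$. The score of the transcript is $\sum_jh_j$.

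The pairs (data, private randomness) of the machines are independent. Conditioning on one more message constrains only the sender's pair, so by induction they remain independent given $\Pi$. Thus $Eh_jh_{j'}=EY_jY_{j'}=0$ for $j\ne j'$, and the Fisher information of $\Pi$ for $\theta_k$ is $\sum_jEh_j^2$.

Jensen's inequality gives $Eh_j^2\le2|D_j|\lambda$. Denoting the samples of $D_j$ by $z_i$, we also have
\begin{equation}\label{fisher}
Eh_j^2=E[Y_jh_j]=\sum_iE\big[\psi(z_i)E(h_j\mid z_i)\big].
\end{equation}
The law of $\Pi$ given $z_i$ and its unconditional law are mixtures, with the same mixing measure, of laws at data that differ in one sample. By Definition \ref{def} with $\alpha=2$ and joint convexity, their $\chi^2$-divergence is at most $e^{\mu_j^2}-1\le2\mu_j^2$. Since $Eh_j=0$, it follows that $|E(h_j\mid z_i)|\le(2\mu_j^2Eh_j^2)^{1/2}$. Then \eqref{fisher} gives $Eh_j^2\le2|D_j|^2\lambda^2\mu_j^2$.

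Under $(\mu_j,\delta)$-differential privacy, the same two laws differ on any event by at most $e^{\mu_j}-1$ times its unconditional probability, plus $\delta$. Integrating over the level sets of the positive and negative parts of $h_j$, with $|h_j|\le2|D_j|$, gives $|E(h_j\mid z_i)|\le2\mu_j(Eh_j^2)^{1/2}+4\delta|D_j|$. For $\delta=\mu_j^2/N\le\mu_j^2\lambda$, \eqref{fisher} yields $Eh_j^2\le12|D_j|^2\lambda^2\mu_j^2$.

In both cases the information is at most $12\lambda\I$. Draw the $\theta_k$ independently with density $a^{-1}\cos^2(\pi\theta_k/(2a))$, whose information is $\pi^2/a^2$. By the van Trees inequality \citep{gill}, every estimator of $\theta_k$ has Bayes risk at least $(12\lambda\I+\pi^2/a^2)^{-1}\gtrsim\lambda^{2r+s-1}$. Apply this to the coefficients $\hat\theta_k$ of $\hat f$ along the orthogonal functions $\phi_k$. Bessel's inequality shows that the Bayes risk of $\hat f$ is at least
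\[
\frac\lambda3\sum_kE(\hat\theta_k-\theta_k)^2\gtrsim\lambda\cdot\lambda^{-s}\cdot\lambda^{2r+s-1}=\lambda^{2r}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (ii)]
Each message in \eqref{gd} has sensitivity $2B/|D_j|$ and costs $\alpha\mu_j^2/(2T)$, so the protocol is private. For the risk we may assume that $\lambda$ is small. Give each sample of $D_j$ the weight $a_i=w_j(\lambda)/|D_j|\le1/\I$. Let $\tilde L$ be the corresponding operator in \eqref{conc}, and let $H=P\tilde LP$ on $V$.

Let $u^k$ follow \eqref{gd} with the same noise but without $\pi_B$. Splitting each output as $Pf_\rho(x)+(I-P)f_\rho(x)+(y-f_\rho(x))$ gives
\[
u^k=\big(I-(I-H)^k\big)Pf_\rho+\delta^k+Z^k,\qquad\|\delta^k\|_K\le TR\lambda^{r+2}\le2R\lambda^{r+1},
\]
where $Z^k$ collects the output noise and the Gaussian noise. Put $\Sigma=\sum_{l<k}(I-H)^l$, so that $H\Sigma\preceq I$ and $\Sigma\preceq3(H+\lambda)^{-1}$. Given the inputs, $Z^k$ is centered and sub-Gaussian with covariance proxy
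\[
\I^{-1}(\Sigma^2H+8B^2\Sigma)\preceq C\,\I^{-1}(H+\lambda)^{-1}.
\]
In particular, $Z^k(x_i)$ has proxy $\lesssim1/(\lambda\I)\le\lambda^s$. Also $|y_i-u^k(x_i)|-B\le|Z^k(x_i)|-1$. A unit gradient step on a convex function with $1$-Lipschitz gradient is nonexpansive. Hence
\[
E\|f^T-u^T\|_K\le\sum_{k<T}\sum_ia_iE(|Z^k(x_i)|-1)_+\lesssim Te^{-c\lambda^{-s}}\lesssim\lambda^{2r}.
\]
Since $\|\pi_1f^T-\pi_1u^T\|_\rho^2\le2\|f^T-u^T\|_K$, it remains to bound the risk of $\pi_1u^T$.

By \eqref{conc}, $L+\lambda\preceq2(\tilde L+\lambda)$ except with probability $2\lambda^{-1}e^{-c\lambda^{-s}}\lesssim\lambda^{2r}$. On this event $PLP+\lambda\preceq2(H+\lambda)$ on $V$. By \eqref{proj}, the conditional mean of $\|Z^T\|_\rho^2$ is then $\lesssim\N(\lambda)/\I\lesssim\lambda^{2r}$. The terms $\delta^T$ and $(I-P)f_\rho$ have $\rho$-norm $\lesssim\lambda^r$. So it suffices to show that $E\|(H+\lambda)^{1/2}(I-H)^TPf_\rho\|_K^2\lesssim\lambda^{2r}$.

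Let $\iota=\lceil r-1/2\rceil$. Cutting the spectrum of $L$ at $\lambda$ gives $f_\rho=f'+L^\iota f''$ with
\[
\|f'\|_K\le R\lambda^{r-1/2},\qquad\|f''\|_K\le R\lambda^{r-1/2-\iota}\le R/\lambda,\qquad\|f''\|_\rho\le R\lambda^{-1/2}.
\]
By telescoping,
\[
Pf_\rho=Pf'+H^\iota Pf''+\sum_{i<\iota}H^i(PL-HP)L^{\iota-1-i}f''.
\]
For $f=L^{\iota-1-i}f''$ we have $\|(PL-HP)f\|_K\le\|(L-\tilde L)f\|_K+R\lambda^{r+1}$, and $E\|(L-\tilde L)f\|_K^2\le\|f\|_\rho^2/\I\le R^2\lambda^{2r-1}$. The bound $\|(H+\lambda)^{1/2}(I-H)^TH^i\|\lesssim\lambda^{i+1/2}$ for $0\le i\le\iota$ completes the proof.
\end{proof}

\subsection*{B.5 Proofs of Theorem \ref{main} and Corollary \ref{cor}}

\begin{proof}[Proof of Theorem \ref{main}]
Privacy is Proposition \ref{priv}. Condition on the $S_j$ and on Steps 1--3, and suppose $\G$ holds. The samples $S_j'$ remain independent with their original law. Write $\lambda=\hat\lambda$, $w_j=w_j(\lambda)$ and $J_{j,i}=(L_{S_j'}+2^i\lambda)^{-1}$. Let
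\[
\Delta_{j,i}=\Phi(S_j',2^i\lambda,6,g_{j,i})-f_{S_j',2^i\lambda}-J_{j,i}g_{j,i}.
\]
Then $\sum_jw_jF_j-f_\rho=T_1+T_2+T_3+T_4$, where
\begin{align*}
T_1&=-b_\lambda-(I-P)(f_\rho-b_\lambda),&T_2&=P\sum_{i,j}c_iw_j(f_{S_j',2^i\lambda}-f_{2^i\lambda}),\\
T_3&=\sum_{i,j}c_iw_jPJ_{j,i}g_{j,i},&T_4&=P\sum_{i,j}c_iw_j\Delta_{j,i}.
\end{align*}

We can write $f_\rho-b_\lambda=L^{\bar r-1/2}u$ with $\|u\|_K\le R$. The Cordes inequality, $\|X^aY^a\|\le\|XY\|^a$ for positive $X,Y$ and $0\le a\le1$, gives $\|(I-P)L^{\bar r-1/2}\|\le\eta^{\bar r-1/2}$. Hence $\|T_1\|_\rho\le\|b_\lambda\|_\rho+R\eta^{\bar r}$.

The machines are independent and the summands of $T_3$ are centered. By \eqref{proj}, \eqref{weights} and Proposition \ref{moments},
\[
E\|T_2\|_\rho^2+E\|T_3\|_\rho^2\lesssim(1+\eta/\lambda)\big(\lambda_0^{2\bar r}+v(\lambda)\big)\lesssim\epsilon^2+(1+\eta/\lambda)v(\lambda),
\]
where the last step uses $\lambda\ge\lambda_0$.

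For $T_4$, work on the events $\mathcal E(S_j',2^i\lambda)$ with $g=g_{j,i}$ and $\mathcal E(S_j',\lambda_1)$ with $g=0$. They all hold except with probability $\lesssim N^{-9}$. Fix $j$ and $i$, and put $f^\diamond=f^\diamond_{S_j',2^i\lambda}$. Define
\[
(e,\tilde\lambda)=\begin{cases}(f_\rho-f^\diamond,\ 2^i\lambda)&\text{if }\lambda\le\lambda_1,\\(e_{\lambda_1},\ \lambda_1)&\text{if }\lambda>\lambda_1.\end{cases}
\]
In both cases $\|f_\rho-f^\diamond-e\|_K\le1$. In the second case this follows from Proposition \ref{select}(c) and \eqref{E1}, which bound the norm by $1/2+C\Theta^{-1/2}$. Together with $|y-f_\rho(x)|\le2$ and \eqref{E3}, this verifies the condition on the residuals in Lemma \ref{huber}. By \eqref{E1}, $\|e\|_{S_j'}^2\lesssim\|e\|_{\tilde\lambda}^2\lesssim\tilde\lambda^{2\bar r}\lesssim\lambda$.

If $r>1$, then $\|e\|_K\lesssim\sqrt{\lambda_1}$. This is at most one because $\lambda^\sharp$ is small, so $\Delta_{j,i}=0$. If $r\le1$, then Lemma \ref{huber}, \eqref{E1} and \eqref{proj} give
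\[
\|P\Delta_{j,i}\|_\rho^2\lesssim(1+\eta/\lambda)\min\{\lambda,\lambda_1\}^{2r}\le2\lambda_1^{2r}.
\]
Thus $\|T_4\|_\rho^2\lesssim\epsilon^2$.

Truncation does not increase the error and keeps its square at most $4$. The excluded events therefore contribute $\lesssim N^{-2}\le\lambda_0^{2\bar r}$. Taking expectations and using Proposition \ref{select}(a) and (b) proves \eqref{bound}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The proof of Theorem \ref{main} uses only that the participating machines hold at most $N$ samples, so it applies. The discarded machines hold fewer than $N/2$ samples in total. Put $\tau=N^{-\max\{r,1\}/(2r+s)}$ and $\bar\lambda=N^{-1/(2r+s)}\ge\tau$. By \eqref{new}, every participating machine satisfies
\[
|D_j|\tau\ge\tfrac12\max\{\mu^{-2},\ell\}\ge\tfrac12\sqrt\ell/\mu .
\]
Hence $\lambda_0\le2A_2\tau$ and $\I_j(\bar\lambda)\ge|D_j|/2$. It follows that $\I(1)\ge\I(\bar\lambda)\ge N/4\ge N^{1/3}$ and $\lambda_*\le4\bar\lambda$. Since $\tau^{2\bar r}=\bar\lambda^{2r}=N^{-2r/(2r+s)}$, the claim follows from \eqref{bound} with $\gamma=1/3$. An extra constant factor in \eqref{new} changes only the constant $C$.
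\end{proof}

\end{document}
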